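# A Short Proof That Local Steps Speed Up Local GD for Distributed Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $O(1/KR)$ rate of Crawshaw, Woodworth and Liu for Two-Stage Local GD on separable logistic regression, with $K$ local steps and $R$ communication rounds. The published theorem omits a condition on the sample size, and we show that it is false without one. Under the published hypotheses, we prove the published bound up to a squared logarithm, which cannot be removed. With the sample-size condition, which holds for all large $R$, we prove the published bound exactly, including its constant.

## 1 Introduction

Local Gradient Descent (Local GD) saves communication by letting each of $M$ clients take $K$ gradient steps between averaging rounds. Worst-case analyses shrink the stepsize in proportion to $1/K$, which cancels the gain. Crawshaw et al. (2025a) avoid this for logistic regression with margin $\gamma$. Their algorithm runs $r_0$ warmup rounds with a small stepsize $\eta_1$, then $R-r_0$ rounds with a stepsize $\eta_2$ that need not depend on $K$. Their Theorem 1 asserts that if

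$$
0<\eta_2\le 4,\quad r_0\ge \tilde{\mathcal O}\left(\frac{\eta_2KM}{\gamma^4}+\frac{(\eta_2KM)^{3/4}}{\gamma^{5/2}}\right),\quad \eta_1=\tilde\Theta\left(\min\left\{\frac1K,\frac{\eta_2^{1/3}M^{1/3}}{\gamma^2K^{2/3}}\right\}\right),\tag{1}
$$

then the training loss of the output $\hat w_2$ satisfies

$$
F(\hat w_2)\le \frac{2}{\eta_2\gamma^2K(R-r_0)}.\tag{2}
$$

For the first stage, their proof develops a general convergence theorem for heterogeneous Local SGD. For the second, it controls the Hessian through a Gronwall inequality. We ask:

> ***How much of this machinery does the speedup require?***

**Contributions.** Neither tool is needed. Our proof uses two short lemmas. One averages the textbook inequality for gradient descent over the clients. The other obtains descent from convexity and the Lipschitz continuity of $\log|\ell'|$, where $\ell$ is the logistic loss.

The statement itself needs a correction: **(1) does not imply (2) for every dataset**. With $n$ samples per client, we prove the following.

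- For every $n$, (1) implies (2) up to a squared logarithm (Theorem 1(a)). This recovers the published communication complexity with no added assumption.
- The bound (2) holds exactly once the sum of the stepsizes reaches $\tilde{\mathcal O}(Mn/\gamma^2)$ (Theorem 1(b)).
- A two-dimensional example refutes the uncorrected statement. It shows that the logarithmic factor is tight, and that the sample-size condition is tight up to a logarithm (Theorem 2).

Our warmup is shorter than that in (1) by a factor $1/\gamma$. The same two lemmas also handle Local GD with no warmup (Theorem 3).

| | Reaching a small loss | Descent at a small loss |
|---|---|---|
| Crawshaw et al. (2025a) | Noise, heterogeneity, descent and drift lemmas; a weighted recursion | Gronwall inequality; Hessian bound; bias bound; second-order expansion |
| Crawshaw et al. (2025b), constant stepsize | Split comparator; bound on the iterates; gradient potential | Hessian bound; modified descent inequality; bias bound |
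| This paper | One telescoping sum (Lemma 1) | Gradient comparison and convexity (Lemma 2) |

*Table 1: Ingredients of the analyses.*

**Organization.** Sections 2 and 3 cover earlier work and the setting. Section 4 presents the main theorem, Section 5 the counterexample, and Section 6 the result without warmup. Section 7 is a discussion. Complete proofs are in the appendices.

**Notation.** Norms are Euclidean and logarithms are natural. The symbol $\mathcal O$ hides universal constants, and a tilde also hides logarithmic factors.

## 2 Related Work

**Local GD for Logistic Regression.** From Crawshaw et al. (2025a) we keep the two-phase plan, the bound on a client's movement in terms of its loss, and the recursion for $1/F$. The closest later analysis is that of Crawshaw et al. (2025b), who treat any constant stepsize $\eta$. It already uses a threshold of order $\gamma/(\eta KM)$, along with a threshold of order $1/(Mn)$ that is absent from the earlier paper. Zhu et al. (2024) obtain the implicit bias and an asymptotic rate for $\eta=\mathcal O(1/K)$.

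**Distributed Convex Optimization.** The original warmup analysis adapts Koloskova et al. (2020). Ours is closer to Qin et al. (2022), who pass directly from local to global progress when the clients share a minimizer. Crawshaw et al. (2025b) also average local distance inequalities, dropping the loss terms in order to bound the iterates. Lemma 1 keeps those terms.

**Gradient Methods for Logistic Regression.** Our comparator and the perceptron-style lower bound on the gradient are standard (Ji and Telgarsky, 2018; Wu et al., 2024). Multiplicative control of the derivatives of $\ell$ underlies the work of Bach (2010) and Axiotis and Sviridenko (2023). Schliserman and Koren (2023), building on Shamir (2021), prove population-risk lower bounds of order $\log^2T/(\gamma^2T)$ for $T$ steps of GD. Our counterexample borrows their device of a rare sample that opposes a frequent one.

## 3 Preliminaries

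### 3.1 Problem Setup

Client $m\in\{1,\dots,M\}$ holds samples $x_{m1},\dots,x_{mn}\in\mathbb R^d$ of norm at most $1$, with the labels absorbed into the samples. Put $N=Mn$. The maximum margin is $\gamma\in(0,1]$, so some unit vector $w_*$ has $\langle w_*,x_{mi}\rangle\ge\gamma$ for all $m,i$. With $\ell(z)=\log(1+e^{-z})$, the objectives are

$$
F_m(w)=\frac1n\sum_{i=1}^n\ell(\langle w,x_{mi}\rangle),\qquad F=\frac1M\sum_{m=1}^MF_m .
$$

Round $r$ of **Local GD** with stepsize $\eta$ computes

$$
w^m_{r,0}=\bar w_r,\qquad w^m_{r,k+1}=w^m_{r,k}-\eta\nabla F_m(w^m_{r,k})\quad(0\le k<K),\qquad \bar w_{r+1}=\bar w_{r,K},
$$

where $\bar w_{r,k}=\frac1M\sum_m w^m_{r,k}$. **Two-Stage Local GD** starts at $\bar w_0=0$ and proceeds as follows.

1. Run rounds $0,\dots,r_0-1$ with stepsize $\eta_1$, and form $\hat w_1=\sum_{r<r_0}\sum_{k<K}\alpha_{r,k}\bar w_{r,k}$.
2. Reset $\bar w_{r_0}=\hat w_1$, run rounds $r_0,\dots,R-1$ with stepsize $\eta_2$, and output $\hat w_2=\bar w_R$.

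We allow any convex weights with $\alpha_{r,k}\le 2/(Kr_0)$. This includes uniform weights. It also includes those of Crawshaw et al. (2025a), which normalize the numbers $(1-1/(Kr_0))^{Kr+k}$, whose sum is at least $(1-1/e)Kr_0$.

### 3.2 Properties of the Loss

Direct computation gives

$$
\frac{\ell}{1+\ell}\le|\ell'|=1-e^{-\ell}\le\min\{1,\ell\},\qquad 0<\ell''=|\ell'|(1-|\ell'|)\le\min\{|\ell'|,\tfrac14\}.
$$

In particular, each $F_m$ is convex and $\frac14$-smooth. Let $G_m(w)=\frac1n\sum_i|\ell'(\langle w,x_{mi}\rangle)|$ and $G=\frac1M\sum_mG_m$. By the triangle inequality,

$$
\|\nabla F_m\|\le G_m\le\min\{1,F_m\}.\tag{3}
$$

No single sample has loss above $NF$, so

$$
\|\nabla F\|\ge\langle-\nabla F,w_*\rangle\ge\gamma G\ge\frac{\gamma F}{1+NF}.\tag{4}
$$

Finally, $\log\ell$ and $\log|\ell'|$ are $1$-Lipschitz, because $\ell''\le|\ell'|\le\ell$. Applying this to each sample shows that, whenever $\|v-w\|\le\delta$,

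$$
F_m(v)\le e^{\delta}F_m(w),\qquad\|\nabla F_m(v)-\nabla F_m(w)\|\le(e^\delta-1)\,G_m(w).\tag{5}
$$

## 4 Convergence of Two-Stage Local GD

### 4.1 Statement of Results

We measure time by summing stepsizes. Define

$$
T_1=\eta_1Kr_0,\qquad T_2=\eta_2K(R-r_0),\qquad T=T_1+T_2,\qquad\Lambda(t)=2+\log^2(1+\gamma^2t).
$$

**Theorem 1.** *Let $0<\eta_1\le1/K$, $0<\eta_2\le4$ and $R>r_0$, and suppose that*

$$
\frac{T_1}{\Lambda(T_1)}\ge\frac{72\,\eta_2KM}{\gamma^3}.\tag{6}
$$

*(a) For every sample size, Two-Stage Local GD satisfies*

$$
F(\hat w_2)\le\frac{2+\log^2(1+\gamma^2T)}{\eta_2\gamma^2K(R-r_0)}.
$$

*(b) If in addition*

$$
\frac{T}{\Lambda(T)}\ge\frac{112\,N}{\gamma^2},\tag{7}
$$

*then*

$$
F(\hat w_2)\le\frac{2}{\eta_2\gamma^2K(R-r_0)}.
$$

The parameters in (1) satisfy (6). In fact, $r_0\ge\tilde{\mathcal O}(\eta_2KM/\gamma^3)$ suffices for the same $\eta_1$ (Appendix A.2).

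Condition (7) can be met in either stage. It holds whenever $R-r_0\ge\tilde{\mathcal O}(N/(\eta_2K\gamma^2))$. It holds for every $R>r_0$ if $r_0\ge\tilde{\mathcal O}(N/(\eta_1K\gamma^2))$. When $n\le\eta_2K/(2\gamma)$, it already follows from (6).

Part (a) alone gives the communication complexity in Corollary 3 of Crawshaw et al. (2025a), with a better dependence on $\gamma$.

**Corollary 1.** *Take $\eta_1=1/K$, $\eta_2=1$ and the least $r_0$ satisfying (6). For every $n$, loss at most $\epsilon$ is reached within*

$$
\tilde{\mathcal O}\left(\frac{KM}{\gamma^3}+\frac1{\gamma^2K\epsilon}\right)
$$

*rounds. For $\epsilon\le\gamma/M$ and $K=\lceil\sqrt{\gamma/(M\epsilon)}\,\rceil$, this is $\tilde{\mathcal O}(M^{1/2}\gamma^{-5/2}\epsilon^{-1/2})$.*

### 4.2 Proof Sketch

We track the clients' own losses just before averaging:

$$
E_r=\frac1M\sum_{m=1}^MF_m(w^m_{r,K}).
$$

The usual analysis of GD charges the loss to a decrease in squared distance to a comparator. A multiple of $w_*$ is a good comparator for all clients at once, and averaging cannot increase the mean squared distance to it. Heterogeneity therefore plays no role in bounding $E_r$.

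**Lemma 1.** *If $\eta_1,\eta_2\le4$, then $F_m(w^m_{r,k})$ is nonincreasing in $k$, and*

$$
\eta_1K\sum_{r<r_0}E_r\le\frac{\Lambda(T_1)}{2\gamma^2},\qquad\eta_2K\sum_{r_0\le r<R}E_r\le\frac{\Lambda(T)}{2\gamma^2}.
$$

By (5), $E_r$ controls the global loss whenever the clients move a bounded distance. In the first stage they do so because the stepsize is small. In the second they do so because the loss is small, and then the round also decreases $F$.

**Lemma 2.** *If round $r$ has stepsize $\eta\le4$ and $F(\bar w_r)\le\gamma/(9\eta KM)$, then*

$$
F(\bar w_r)\le2E_r,\qquad F(\bar w_{r+1})\le F(\bar w_r)-\tfrac34\eta K\|\nabla F(\bar w_r)\|^2 .
$$

Lemma 1 and (6) put $\hat w_1$ below the threshold of Lemma 2. From then on the losses decrease, and Lemma 1 bounds their sum, which gives (a). Under (7), most rounds have $F\le1/(7N)$. By (4), each such round raises $1/F$ by a constant multiple of $\eta_2K\gamma^2$, which gives (b).

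## 5 Necessity of the Correction

**Theorem 2.** *Let $0<\mu\le1$. Let one sample equal $(-1/2,\mu/2)$, and let the other $N-1$ equal $(1,0)$. Suppose that $S=\mu^2T>1$ and $2S/\log S\le N\le3S/\log S$. Then $\mu^2/10\le\gamma^2\le\mu^2/9$, and for any positive stepsizes and convex averaging weights,*

$$
F(\hat w_2)\ge\frac{\log^2S}{24\,S}.
$$

To refute the uncorrected statement, fix $\mu$, $M$, $K$ and any parameters satisfying (1). The margin of this dataset does not depend on $n$. For large $R$ we have $T\le2T_2$, and we can choose $n$ so that $N=Mn$ lies in the required interval. Then (2) would give $F(\hat w_2)\le40/S$, contradicting Theorem 2 once $\log^2S>960$.

The same argument applies if the $2$ in (2) is replaced by any constant, or if $r_0$ may grow polylogarithmically in $n$ and $R$. The example matches Theorem 1(a) up to a constant. It has $\gamma^2T$ of order $N\log N$, whereas (7) asks for order $N\log^2N$.

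The gap in Crawshaw et al. (2025a) is at step (v) in the proof of their Lemma 4. That step invokes $\|\nabla F\|\ge\gamma F/2$, which they prove only at points that classify every sample correctly. Their warmup does not guarantee this. Inequality (4) is a substitute that holds everywhere.

## 6 Convergence without Warmup

**Theorem 3.** *Run Local GD from $\bar w_0=0$ with a constant stepsize $0<\eta\le4$. If $R\ge14M\Lambda(\eta KR)/\gamma^3$, then*

$$
F(\bar w_R)\le\frac{\Lambda(\eta KR)}{\eta\gamma^2KR}.
$$

The number of rounds required is polylogarithmic in $K$ and independent of $n$. The transition time of Crawshaw et al. (2025b), whose result also allows $\eta>4$, grows linearly in each. With $\eta=1$ and $K=\lceil1/\epsilon\rceil$, Theorem 3 gives loss at most $\epsilon\le1$ in $\mathcal O\big(M\gamma^{-3}\log^2(2M/(\gamma\epsilon))\big)$ rounds.

## 7 Discussion

**Role of Heterogeneity.** The proof never compares the gradients of two different clients. The only relation it uses between their datasets is the common separator $w_*$, which supplies both the comparator and inequality (4).

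**Limitations and Future Work.** We use exact gradients, and we need $\eta\le4$ so that local steps decrease local losses. We have not optimized constants, and the counterexample contradicts (2) only for very large $N$. We do not determine the optimal dependence of the warmup on $M$ and $\gamma$, and one logarithmic factor separates (7) from Theorem 2.

## Appendix A: Proofs for Section 4

### A.1 The Main Argument

**Proof of Lemma 1.** Let $w^+=w-\eta\nabla F_m(w)$ with $\eta\le4$. Smoothness gives $F_m(w^+)\le F_m(w)-\frac\eta2\|\nabla F_m(w)\|^2$, which proves the monotonicity. Together with convexity, it gives for every $u$

$$
\begin{aligned}
\|w^+-u\|^2&\le\|w-u\|^2+2\eta\big(F_m(u)-F_m(w)\big)+\eta^2\|\nabla F_m(w)\|^2\\
&\le\|w-u\|^2+2\eta\big(F_m(u)-F_m(w^+)\big).
\end{aligned}
$$

Sum this over the first $k\le K$ steps of round $r$, using $F_m(w^+)\ge F_m(w^m_{r,K})$, and average over $m$. By convexity of the squared norm,

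$$
\|\bar w_{r,k}-u\|^2+2\eta kE_r\le\|\bar w_r-u\|^2+2\eta kF(u).
$$

Telescoping from $\bar w_0=0$ bounds both $2\eta_1K\sum_{r<r_0}E_r$ and every first-stage $\|\bar w_{r,k}-u\|^2$ by $\|u\|^2+2T_1F(u)$. By convexity, $\|\hat w_1-u\|^2$ obeys the same bound. Telescoping through the second stage then gives

$$
2\eta_2K\sum_{r_0\le r<R}E_r\le\|u\|^2+2TF(u).
$$

For $t=T_1$ and $t=T$ respectively, take $u=\gamma^{-1}\log(1+\gamma^2t)\,w_*$. Since $\ell(z)\le e^{-z}$, we have $F(u)\le1/(1+\gamma^2t)$, and hence $\|u\|^2+2tF(u)\le\Lambda(t)/\gamma^2$. ∎

**Proof of Lemma 2.** By (3) and the monotonicity of the local losses,

$$
\|w^m_{r,k}-\bar w_r\|\le\eta KF_m(\bar w_r)\le\eta KMF(\bar w_r)\le\gamma/9 .
$$

Averaging gives $\|\bar w_{r+1}-\bar w_r\|\le\gamma/9$ as well. The first claim follows from (5), since $e^{1/9}\le2$.

For the second claim, put

$$
g=\nabla F(\bar w_r),\qquad p=\nabla F(\bar w_{r+1}),\qquad q=\frac{\bar w_r-\bar w_{r+1}}{\eta K}=\frac1{MK}\sum_{m}\sum_{k<K}\nabla F_m(w^m_{r,k}).
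$$

We have $e^{\gamma/9}-1\le\gamma/8$. By (5) and (4), both $p$ and $q$ therefore lie within $\gamma G(\bar w_r)/8\le\|g\|/8$ of $g$. Hence

$$
4\langle p,q\rangle=\|p+q\|^2-\|p-q\|^2\ge\left(\tfrac74\right)^2\|g\|^2-\left(\tfrac14\right)^2\|g\|^2=3\|g\|^2 .
$$

Convexity now gives $F(\bar w_r)-F(\bar w_{r+1})\ge\eta K\langle p,q\rangle\ge\frac34\eta K\|g\|^2$. ∎

**Proof of Theorem 1.** In the first stage, (3) and $\eta_1K\le1$ keep all iterates of round $r$ within distance $1$ of $\bar w_r$. Thus $\|\bar w_{r,k}-w^m_{r,K}\|\le2$, and (5) gives $F(\bar w_{r,k})\le e^2E_r\le8E_r$. By convexity, Lemma 1 and (6),

$$
F(\hat w_1)\le\frac{16}{r_0}\sum_{r<r_0}E_r\le\frac{8\Lambda(T_1)}{\gamma^2T_1}\le\frac{\gamma}{9\eta_2KM}.\tag{8}
$$

By induction, Lemma 2 applies in every second-stage round, and $F(\bar w_r)$ is nonincreasing for $r\ge r_0$. Combining the two lemmas,

$$
(R-r_0)F(\hat w_2)\le\sum_{r_0\le r<R}F(\bar w_r)\le2\sum_{r_0\le r<R}E_r\le\frac{\Lambda(T)}{\eta_2K\gamma^2}.\tag{9}
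$$

This proves (a).

Now assume (7), and call a second-stage round *bad* if $F(\bar w_r)>1/(7N)$. If there is a bad round, then monotonicity, (8) and (7) give

$$
\frac1{7N}<F(\hat w_1)\le\frac{8\Lambda(T)}{\gamma^2T_1}\le\frac{T}{14NT_1},
$$

so $T<2T_2$. By (9) and (7), the number of bad rounds is then at most

$$
\frac{7N\Lambda(T)}{\eta_2K\gamma^2}\le\frac{T}{16\eta_2K}\le\frac{R-r_0}8 .
$$

In every other second-stage round, (4) gives $\|\nabla F(\bar w_r)\|\ge\frac78\gamma F(\bar w_r)$, and Lemma 2 yields

$$
\frac1{F(\bar w_{r+1})}-\frac1{F(\bar w_r)}\ge\frac{F(\bar w_r)-F(\bar w_{r+1})}{F(\bar w_r)^2}\ge\frac34\left(\frac78\right)^2\eta_2K\gamma^2 .
$$

Bad rounds do not decrease $1/F$. Summing, we get $1/F(\hat w_2)\ge\frac34(\frac78)^3\eta_2\gamma^2K(R-r_0)$. Since $\frac34(\frac78)^3=\frac{1029}{2048}>\frac12$, this proves (b). ∎

### A.2 Parameter Choices

The function $t/\Lambda(t)$ is increasing: with $L=\log(1+\gamma^2t)$, we have $\Lambda(t)-t\Lambda'(t)\ge2+L^2-2L>0$. So (6) and (7) are lower bounds on $T_1$ and $T$. Writing $A=\eta_2KM$, they hold, respectively, once

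$$
T_1\ge \frac{CA}{\gamma^3}\log^2\left(2+\frac A\gamma\right),\qquad T\ge \frac{CN}{\gamma^2}\log^2(2+N),
$$

for a universal constant $C$. Corollary 1 follows by substituting into Theorem 1(a).

It remains to check the parameters in (1). The warmup stepsize chosen by Crawshaw et al. (2025a) is at most $1/K$ and has $\eta_1K=\tilde\Theta(\min\{1,A^{1/3}/\gamma^2\})$. Hence (6) holds once $r_0\ge\tilde{\mathcal O}(A/\gamma^3)$ and $r_0\ge y$, for some $y=\tilde{\mathcal O}(A^{2/3}/\gamma)$. Because $r_0\ge1$, the second requirement follows from $r_0\ge y^{3/2}=\tilde{\mathcal O}(A/\gamma^{3/2})$. Thus $r_0\ge\tilde{\mathcal O}(A/\gamma^3)$ suffices, and (1) implies this because $\gamma\le1$.

## Appendix B: Proofs for Sections 5 and 6

**Proof of Theorem 2.** Since $N\ge2S/\log S>2$, both kinds of sample occur. The unit vector $(\mu,3)/\sqrt{9+\mu^2}$ has inner product $\mu/\sqrt{9+\mu^2}$ with each, so $\gamma^2\ge\mu^2/10$. Their convex hull contains $(0,\mu/3)$, so $\gamma\le\mu/3$.

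Only the rare sample affects the second coordinate. Each local step with stepsize $\eta$ therefore raises the second coordinate of $\bar w_{r,k}$ by at most $\eta\mu/(2N)$. The convex combination defining $\hat w_1$ preserves the resulting upper bound. Writing $\hat w_2=(a,b)$, we obtain

$$
\mu b\le\frac{S}{2N}\le\frac14\log S .
$$

If $a\le\frac12\log S$, the frequent samples give

$$
F(\hat w_2)\ge\frac12\log\left(1+S^{-1/2}\right)\ge\frac1{4\sqrt S}\ge\frac{\log^2S}{24S},
$$

where the last step uses $\log^2S\le6\sqrt S$ for $S>1$. Otherwise, the rare sample has inner product $(\mu b-a)/2\le-\frac18\log S$ with $\hat w_2$. Since $\ell(z)\ge-z$,

$$
F(\hat w_2)\ge\frac{\log S}{8N}\ge\frac{\log^2S}{24S}.\qquad∎
$$

**Proof of Theorem 3.** Apply the first bound of Lemma 1 with $\eta_1=\eta$ and $r_0=R$. It gives a round $r<R$ with

$$
E_r\le\frac{\Lambda(\eta KR)}{2\eta\gamma^2KR}\le\frac{\gamma}{28\eta KM}.
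$$

In particular, $F_m(w^m_{r,K})\le ME_r\le1/(28\eta K)$ for every $m$.

By (3), a local step $w\to w^+$ has length $\delta\le\eta\min\{1,F_m(w)\}\le4$. Since $e^\delta\le1+14\delta$ on $[0,4]$, (5) gives

$$
\frac1{F_m(w^+)}\le\frac{e^\delta}{F_m(w)}\le\frac1{F_m(w)}+14\eta .
$$

Summing over round $r$,

$$
\frac1{F_m(\bar w_r)}\ge\frac1{F_m(w^m_{r,K})}-14\eta K\ge\frac1{2F_m(w^m_{r,K})}.
$$

Hence $F(\bar w_r)\le2E_r\le\gamma/(14\eta KM)$. Lemma 2 applies from round $r$ onward, so $F(\bar w_R)\le F(\bar w_r)\le2E_r\le\Lambda(\eta KR)/(\eta\gamma^2KR)$. ∎
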